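# Leaky Private Information Retrieval under a Download Budget: A Hamming-Ball Staircase for the Overflow Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-error retrieval of one of $K$ messages from $N$ non-colluding replicated servers under pure $\epsilon$-differential privacy, with answer lengths determined by the queries. Zhao, Huang, Tian and Sprintson showed that $\epsilon=O(\log K)$ suffices for a fixed *average* download. We ask how much leakage is needed to keep the download within a budget $D$ except with probability $\eta$. For fixed $N$ and $D$, large $K$ and $\eta\le 1/2$, the optimum over all codes is $\log K+\log(1/\eta)+O(1)$ when $1\le D<1+1/N$. It is $\log K+\frac12\log(1/\eta)+O(1)$ when $1+1/N\le D<N/(N-1)$, and a new code attains this. When the budget is split equally among the servers, we find the exact decay exponent of the optimal overflow probability as $\epsilon\to\infty$, for every $N$, $K$ and $D$. It is an integer staircase whose steps are located by volumes of Hamming balls. For the total download, we find the exponent outside explicit windows of budgets, and to within one inside them.

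## I. Introduction

In private information retrieval (PIR) [1], a user fetches one of $K$ messages from $N$ servers without telling any single server which one. Sun and Jafar [2] proved that the least download per message symbol is $D^{\rm SJ}=1+1/N+\cdots+1/N^{K-1}$. The TSC code of Tian, Sun and Chen [3] reaches this value on average with messages of only $N-1$ symbols.

Leaky PIR allows a server's view to depend on the request, with likelihood ratios at most $e^\epsilon$. The relaxation goes back to Toledo et al. [4], and Samy et al. [5], [6] bounded its download cost from both sides. Zhao et al. [7] found the best probability allocation for the TSC code, which is layered by Hamming weight. For a fixed average download, it lowers the leakage ratio exponent $\epsilon$ from $\Theta(K)$ to $O(\log K)$. Later work treats side information [8] and graph-based storage [9].

The bounds in [5]–[9] concern the average download, which can be far from what one retrieval costs. The code of [7] downloads either $1$ or $N/(N-1)$ per message symbol, and the latter exceeds the cost of perfect privacy. Independent repetition concentrates the download, but it multiplies $\epsilon$ by the number of repetitions.

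In this work, we study how far the guarantee of [7] can be strengthened to one that holds with high probability. For fixed $N$, a fixed budget $D\in[1,N/(N-1))$, large $K$ and $e^\epsilon\ge NK$, the code of [7] exceeds the budget with probability of order $Ke^{-\epsilon}$. We show that this order is optimal when $D<1+1/N$. For every larger budget in this range, it can be improved to $(Ke^{-\epsilon})^2$ and no further. Higher powers become available as $D$ approaches $N/(N-1)$. They are governed by a Kraft-type inequality whose coefficients are the layer sizes of [7]. The lower bounds allow nonlinear codes and any message length.

The closest result on failure probabilities that we know of is by Patel, Persiano and Yeo [10]. They showed that constant overhead with a constant error probability requires $\epsilon=\Omega(\log K)$. Their balls-and-bins model counts the records touched, so it does not bound coded download. Worst-case download under perfect privacy was studied in [11], [12]. Our converses start from the entropy step of [2]. Our code combines the layered allocation of [7] with the idea of running correlated copies of a code to even out its download [3], [12].

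## II. Preliminaries

### A. The Coding Problem

We use the model of [7], with $N,K\ge2$ and $[a:b]=\{a,\dots,b\}$. Each server stores the messages $W_1,\dots,W_K$, which are independent and uniform on $\mathcal X^L$. Entropies are in base $|\mathcal X|$, and $\log$ is the natural logarithm.

To retrieve $W_k$, the user draws a *pattern* $(q_1,\dots,q_N)$ from a distribution $\mathbb P_k$, independently of the messages, and sends $q_n$ to server $n$. We regard the finite query sets of the servers as disjoint and write $\mathcal Q$ for their union. The answer $A^{(q)}$ to a query $q$ is a function of $W_{1:K}$ with values in $\mathcal X^{\ell(q)}$.

A *pattern for $k$* is one of positive $\mathbb P_k$-probability. A code is *valid* if the answers to every pattern for $k$ determine $W_k$.

### B. The Privacy Requirement

Let $P_k(q)$ be the probability that $q$ is sent when $W_k$ is requested. A code is *$\epsilon$-DP* if
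$$M(q):=\max_{k'}P_{k'}(q)\le e^\epsilon P_k(q)\qquad\text{for all } q,k. \tag{1}$$
This is equivalent to the condition in [7], because answers are functions of the query and the messages.

We extend $P_k$ and $M$ additively to sets of queries. Thus $P_k(S)$ is the expected number of queries of the pattern that lie in $S$, and $P_k(\mathcal Q)=N$.

### C. Overflow Probabilities

The *total* and *peak* downloads of a pattern are
$$Z_{\rm tot}=\frac1L\sum_n\ell(q_n),\qquad Z_{\rm pk}=\frac NL\max_n\ell(q_n)\ \ge\ Z_{\rm tot}.$$
So $Z_{\rm pk}\le D$ means that each server stays within an equal share of the budget $D$. The cost in [7] is $\max_k\mathbb E_k[Z_{\rm tot}]$.

For either kind of download, the *overflow probability* is
$$\eta(D)=\max_k\mathbb P_k(Z>D).$$
Let $\eta^*(D,\epsilon)$ be its infimum over all valid $\epsilon$-DP codes, with any $L$ and $\mathcal X$. Let $\epsilon^*(D,\eta)=\inf\{\epsilon\ge0:\eta^*(D,\epsilon)\le\eta\}$. Statements without a subscript apply to both kinds.

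Budgets are most conveniently described by
$$g(D)=N-(N-1)D,\qquad \Lambda=1/g(D).$$
In the notation of [7], $g=1-\alpha$. The budgets $1$, $1+1/N$ and $D^{\rm SJ}$ correspond to $\Lambda=1$, $N$ and $N^{K-1}$. We also set
$$s_j=\binom{K-1}{j}(N-1)^j,\qquad V_r=\sum_{j=0}^r s_j,$$
$$T_r^-=V_r+(N-1)s_r\Big(1-\frac r{K-1}\Big),\qquad T_r^+=V_r+(N-1)s_r .$$
Here $V_r$ is the volume of a Hamming ball of radius $r$ in $\mathbb Z_N^{K-1}$.

### D. An Entropy Inequality

For a query $q$ and $c\in[0:K]$, define
$$u_q(c)=1-\frac{N-1}{L}H\big(A^{(q)}\mid W_{1:c}\big).$$
This is nondecreasing in $c$, and $u_q(K)=1$. Inequality (2) below is the induction step of [2], applied to a single pattern.

**Proposition 1.** *In a valid $\epsilon$-DP code, every pattern for $k$ satisfies*
$$\sum_n u_{q_n}(k-1)\le\min_n u_{q_n}(k), \tag{2}$$
$$\sum_n u_{q_n}(k-1)\ge g(Z_{\rm tot}). \tag{3}$$
*Moreover, for every $D$,*
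$$M\{q:u_q(0)<g(D)/N\}\le NK\,\eta_{\rm pk}(D), \tag{4}$$
$$M\{q:u_q(1)<g(D)\}\le Ne^\epsilon\,\eta_{\rm tot}(D). \tag{5}$$

*Proof.* The answers determine $W_k$, so for every $n'$,
$$\sum_nH(A^{(q_n)}\mid W_{1:k-1})\ge H(A^{(q_1)},\dots,A^{(q_N)}\mid W_{1:k-1})\ge L+H(A^{(q_{n'})}\mid W_{1:k}). \tag{6}$$
This is (2). Inequality (3) follows from $u_q(k-1)\ge u_q(0)\ge1-(N-1)\ell(q)/L$.

The same length bound shows that a query counted in (4) forces $Z_{\rm pk}>D$. Now use $M\le\sum_kP_k$. By (2) and (3), a query counted in (5) occurs in a pattern for $1$ only if $Z_{\rm tot}>D$. Now use $M\le e^\epsilon P_1$. ∎

## III. The Base Code and Its Anchored Version

### A. The Layered TSC Code

In the TSC code, each message has bits $W_k[1],\dots,W_k[N-1]$, and $W_k[0]=0$. A query $z\in\mathbb Z_N^K$ is answered by $\bigoplus_{k'}W_{k'}[z_{k'}]$, and the query $z=0$ needs no answer. To retrieve $W_k$, the user sends $N$ vectors that agree outside coordinate $k$ and take all $N$ values in it. Differences of the answers then give $W_k$.

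The allocation of [7] gives the common part of these vectors a probability proportional to $e^{-j\epsilon}$, where $j$ is its Hamming weight. For every $D\in[1,N/(N-1))$, this yields
$$\eta_{\rm tot}(D)=1-\big(1+(N-1)e^{-\epsilon}\big)^{-(K-1)},\qquad \eta_{\rm pk}(D)=1. \tag{7}$$

### B. The Anchored TSC Code

We run many shifted copies of the TSC code with one key. The shifts lie near a random set of coordinates, called the *anchor*.

Fix $p\in[1:K-1]$ and nonnegative integers $y_0,\dots,y_{K-p}$, not all zero. For $I\subseteq[1:K]$ and $v\in\mathbb Z_N^K$, let $w_I(v)$ be the number of nonzero coordinates of $v$ outside $I$. For each anchor $I$ of size $p$, fix a public list $v^{I,1},\dots,v^{I,B}$ in which each $v$ appears $y_{w_I(v)}$ times. Its length is
$$B=N^p\sum_w\binom{K-p}{w}(N-1)^wy_w. \tag{8}$$
Take $L=(N-1)B$, and cut each message into $B$ blocks $W_k^i$ of $N-1$ bits, with $W_k^i[0]=0$.

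A query is a pair $(I,z)$ with $|I|=p$ and $z\in\mathbb Z_N^K$. In block $i$, the server answers the TSC query $z-v^{I,i}$. It omits the blocks where this vector is zero, so
$$\ell(I,z)=B-y_{w_I(z)}. \tag{9}$$

Define the *layer* of $(I,z)$ for message $k$ as
$$\lambda_k(I,z)=\begin{cases}0,& k\in I\text{ and }w_I(z)=0,\\ 1+w_{I\cup\{k\}}(z),&\text{otherwise.}\end{cases}$$
To retrieve $W_k$, the user draws $(I,z)$ with probability proportional to $e^{-\epsilon\lambda_k(I,z)}$. Server $n$ receives $(I,z+n\mathbf e_k)$, where $\mathbf e_k$ is the $k$-th unit vector. Table I shows a small case.

**Table I.** Sample patterns for $k=1$ when $N=2$, $K=3$, $p=1$ and $y=(1,0,0)$. The messages are $(a_1,a_2)$, $(b_1,b_2)$ and $(c_1,c_2)$.

| Layer | $I$ | Vectors sent | Answer 1 | Answer 2 | $Z_{\rm tot}$ |
|---|---|---|---|---|---|
| 0 | $\{1\}$ | 000, 100 | $a_2$ | $a_1$ | $1$ |
| 1 | $\{2\}$ | 000, 100 | $b_2$ | $a_1,\ a_2\oplus b_2$ | $3/2$ |
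| 2 | $\{2\}$ | 001, 101 | $c_1,\ b_2\oplus c_2$ | $a_1\oplus c_1,\ a_2\oplus b_2\oplus c_2$ | $2$ |

**Proposition 2.** *The anchored code is valid and $\epsilon$-DP. Put $x=NKe^{-\epsilon}$, and suppose that $x\le1$ or $p=1$. Then*
$$\mathbb P_k(\lambda_k\ge d)\le 3x^d/p\qquad\text{for all integers } d\ge1. \tag{10}$$
*Under the same assumption, for every $r\in[0:K-p]$,*
$$\eta^*_{\rm pk}(D,\epsilon)\le3x^{r+1}/p\qquad\text{if }\Lambda\ge N^{p-1}V_r, \tag{11}$$
$$\eta^*_{\rm tot}(D,\epsilon)\le3x^{r+2}/p\qquad\text{if }\Lambda\ge N^{p-1}T_r^+. \tag{12}$$

*Proof.* In each block, the $N$ queries form a TSC pattern for $k$, so the code is valid.

The layer $\lambda_k$ does not depend on $z_k$. Hence all $N$ queries lie in the same layer, and each has the same distribution as $(I,z)$. The normalizing constant is the same for every $k$, by symmetry. From the definition,
$$\lambda_k(I,z)\in\{w_I(z),\,w_I(z)+1\}\qquad\text{for all }k. \tag{13}$$
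This proves (1).

Layer $0$ contains $n_0=\binom{K-1}{p-1}N^p$ pairs. Separating the cases $k\notin I$ and $k\in I$, we see that layer $j\ge1$ contains at most
$$\Big[\binom{K-1}{p}N^{p+1}+n_0\Big]s_{j-1}\le n_0\frac{NK}{p}s_{j-1}\le\frac{n_0}{p}\cdot\frac{(NK)^j}{(j-1)!}$$
pairs. Therefore $\mathbb P_k(\lambda_k\ge d)\le p^{-1}\sum_{j\ge d}x^j/(j-1)!$, which gives (10) for $x\le1$. For $p=1$ and $x>1$, (10) is trivial.

For (11), take $y_0=\dots=y_r=1$ and all other $y_w=0$. In layers up to $r$, every server omits one bit, by (9) and (13). Thus $g(Z_{\rm pk})=N/B$, and (8) gives $B/N\le N^{p-1}V_r\le\Lambda$. Overflow therefore requires $\lambda_k\ge r+1$.

For (12), change $y_r$ to $N$. We claim that at least $N$ bits are omitted in total in every layer up to $r+1$. In layers up to $r$, each server omits at least one. In layer $r+1$, the query whose $k$-th coordinate is zero has $w_I=r$, and that server omits $N$ bits. Thus $g(Z_{\rm tot})\ge N/B$, with $B/N\le N^{p-1}T_r^+\le\Lambda$. Overflow now requires $\lambda_k\ge r+2$. ∎

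## IV. Main Result

The first theorem gives the scaling in the number of messages.

**Theorem 1.** *Fix $N$, and let the budget and the integer $d$ be as in the following table.*

| Budget | $d$ for peak download | $d$ for total download |
|---|---|---|
| fixed $D\in[1,\,1+\frac1N)$ | $1$ | $1$ |
| fixed $D\in[1+\frac1N,\,\frac N{N-1})$ | $1$ | $2$ |
| $\Lambda=K^\beta$, for a fixed non-integer $\beta>0$ | $\lceil\beta\rceil$ | $\lceil\beta\rceil+1$ |

*For all sufficiently large $K$ and all $\epsilon\ge\log(NK)$,*
$$\eta^*(D,\epsilon)=\Theta\!\left(\frac{(Ke^{-\epsilon})^d}{1+\log\Lambda}\right). \tag{14}$$
*In the first two rows, for all sufficiently large $K$ and all $\eta\in(0,1/2]$,*
$$\epsilon^*(D,\eta)=\log K+\frac1d\log\frac1\eta+O(1). \tag{15}$$
*The constants, and the least admissible $K$, depend only on $N$ and on $D$ or $\beta$.*

The improvement over (7) does not change the average download to first order. Take $p=1$ and $y=(1,0,\dots,0)$. Layers $0$ and $1$ have total downloads $1$ and $1+1/N$, and their sizes are in the ratio $1:N(K-1)$. For fixed $N$ and $K$, the average is therefore $1+(K-1)e^{-\epsilon}+O(e^{-2\epsilon})$, as it is for the code of [7]. The download never exceeds $N/(N-1)$.

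The next theorem holds for every $K$ and treats several budgets at once.

**Theorem 2.** *Let $\epsilon\ge0$, $r\in[0:K-1]$ and $D_0\le\dots\le D_r<N/(N-1)$. Consider the inequality*
$$\sum_{j=0}^r s_j\,g(D_j)\le1. \tag{16}$$

*(a) If (16) fails, then every valid $\epsilon$-DP code satisfies*
$$\sum_{j=0}^r s_je^{j\epsilon}\,\eta_{\rm pk}(D_j)\ge\frac1{NK}.$$

*(b) If (16) holds and the $D_j$ are rational, then some valid $\epsilon$-DP code has $\eta_{\rm pk}(D_j)\le3(NKe^{-\epsilon})^{j+1}$ for all $j\in[0:r]$.*

For rational budgets, one can thus have $\eta_{\rm pk}(D_j)=o(e^{-j\epsilon})$ for all $j$ simultaneously, as $\epsilon\to\infty$, if and only if (16) holds. Taking equal budgets produces the staircase.

**Theorem 3.** *Fix $N$, $K$ and $D\in[1,D^{\rm SJ})$, and let $r\in[0:K-2]$ satisfy $V_r\le\Lambda<V_{r+1}$.*

*(a) As $\epsilon\to\infty$, $\eta^*_{\rm pk}(D,\epsilon)=\Theta(e^{-(r+1)\epsilon})$. If validity is dropped and every answer is limited to $DL/N$ symbols, the infimum of the error probability $P_e=\max_k\Pr(\hat W_k\ne W_k)$ over $\epsilon$-DP codes has the same order.*

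*(b) As $\epsilon\to\infty$,*
$$\eta^*_{\rm tot}(D,\epsilon)=\begin{cases}\Theta(e^{-(r+1)\epsilon}),&\Lambda<T_r^-,\\ \Theta(e^{-(r+2)\epsilon}),&\Lambda\ge T_r^+.\end{cases}$$
*For $T_r^-\le\Lambda<T_r^+$, it is $O(e^{-(r+1)\epsilon})$ and $\Omega(e^{-(r+2)\epsilon})$.*

*(c) If $D<1+1/N$, then for every $\epsilon\ge0$,*
$$\eta^*_{\rm tot}(D,\epsilon)=\frac{K-1}{K-1+(N-1)e^\epsilon}.$$

For example, let $N=2$ and $K=5$. The exponent in (a) becomes $1,2,3,4$ at $D=1,\frac95,\frac{21}{11},\frac{29}{15}$, respectively. At $D^{\rm SJ}=\frac{31}{16}$, the code of [2] never overflows.

The window left open in (b) is empty for $r=0$, and in general has width at most $\frac r{K-1}T_r^+$. Since $\eta^*$ is nonincreasing in $\epsilon$, part (b) also shows that no finite leakage brings the worst-case download below $D^{\rm SJ}$.

## V. Proof of Theorem 1

The lower bounds come from the following estimate.

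**Proposition 3.** *Let $D\in[1,N/(N-1))$, and let $\eta$ be either overflow probability of a valid $\epsilon$-DP code. With $\mu=1+\log_N\Lambda$,*
$$e^\epsilon\ge\frac{K(1-\eta)}{N\mu}. \tag{17}$$
*Let $d\in[1:K]$ and $h=\lfloor K/d\rfloor$. Suppose that $N\Lambda<(h/2)^d$ in the peak case, or that $\Lambda<(h/2)^{d-1}$ in the total case. Then*
$$\eta\ge\frac1{(N+2)\mu}\Big(1+\frac{4Ne^\epsilon}{h}\Big)^{-d}. \tag{18}$$

*Proof.* See the Appendix. ∎

For the total download with $D<1+1/N$, (14) follows from Theorem 3(c), which is proved independently in Section VII. In every other entry of the table, the hypothesis of (18) holds for large $K$. Since $h\ge K/(2d)$ and $e^\epsilon\ge K$, we have $1+4Ne^\epsilon/h\le9Nde^\epsilon/K$. This gives the lower bound in (14).

For the upper bound at fixed $D$, use (11) or (12) with $p=1$ and $r=0$, noting that $V_0=1$ and $T_0^+=N$. When $\Lambda=K^\beta$, take
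$$r=\lfloor\beta\rfloor,\qquad p=\lfloor(\beta-r)\log_NK\rfloor-r.$$
For large $K$, we have $1\le p<K-r$ and $p=\Theta(\log K)$. Also $V_r\le T_r^+\le NV_r\le N(NK)^r$, so $N^{p-1}T_r^+\le K^\beta$. Hence (11) and (12) apply, and (14) follows.

It remains to prove (15). Proposition 2 shows that $e^\epsilon=NK(3/\eta)^{1/d}$ suffices. Conversely, suppose that $\eta^*(D,\epsilon)\le\eta\le1/2$. By (17), $\epsilon'=\epsilon+\log(2N^2\mu)$ is at least $\log(NK)$. Applying (14) to $\eta^*(D,\epsilon')\le\eta$ gives $\epsilon'\ge\log K+\frac1d\log\frac1\eta-O(1)$. Since $\mu$ is constant, the proof is complete. ∎

*Remark.* Suppose a code has average download at most a fixed $\bar D<N/(N-1)$, and fix $D\in(\bar D,N/(N-1))$. Markov's inequality gives $\eta_{\rm tot}(D)\le\bar D/D<1$, so (17) yields $\epsilon\ge\log K-O(1)$. The order $\log K$ in [7] is therefore necessary for all codes.

## VI. Proof of Theorem 2

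We first show how queries with small $u_q$ force other such queries to be used, and then specialize to the peak download. The parameter $\tau$ below is needed only for codes with decoding errors.

### A. Propagation through the Layers

**Proposition 4.** *Suppose the query distributions satisfy (1). Let $u_q:[0:K]\to(-\infty,1]$ be any nondecreasing functions such that, for each $k$, (2) fails with $\mathbb P_k$-probability at most $\tau$. Let $a\in\{0,1\}$ and $J=K-1-a$, and let the real numbers $x_0,\dots,x_r$ satisfy*
$$N\sum_{j=0}^r\binom Jj(N-1)^jx_j>1.$$
*Then*
$$\sum_{j=0}^r\binom Jj(N-1)^je^{j\epsilon}\Big(M\{q:u_q(a)<x_j\}+2\tau\Big)\ge1. \tag{19}$$

*Proof.* For $c\in[0:J]$ and $t\in[0:r]$, define
$$X(c,t)=\sum_{j=0}^{r-t}\binom cj(N-1)^jx_{t+j},$$
$$S(c,t)=\{q:u_q(a+c)<X(c,t)\},\qquad F(c,t)=M(S(c,t))+2\tau.$$

Let $c<J$ and $t<r$. Put $k=a+c+1$ and $\Delta=S(c+1,t)\setminus S(c,t)$. By Pascal's rule, every $q\in\Delta$ satisfies
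$$u_q(k)-u_q(k-1)<X(c+1,t)-X(c,t)=(N-1)X(c,t+1).$$

Consider a pattern for $k$ that contains such a $q$ and satisfies (2). The values $u_{q'}(k-1)$ of its other $N-1$ queries sum to less than $(N-1)X(c,t+1)$. So one of those queries lies in $S(c,t+1)$. Each query can play this role for at most $N-1$ others in the pattern. Taking expectations, and allowing $N$ queries in each pattern where (2) fails, we obtain
$$P_k(\Delta)\le(N-1)P_k(S(c,t+1))+N\tau\le(N-1)F(c,t+1).$$
Since $M(\Delta)\le e^\epsilon P_k(\Delta)$, it follows that
$$F(c+1,t)\le F(c,t)+(N-1)e^\epsilon F(c,t+1).$$

For $t=r$, the threshold $X(c,r)=x_r$ is constant, so monotonicity gives $F(c+1,r)\le F(c,r)$. Induction on $c$ now yields
$$F(c,t)\le\sum_{j=0}^{r-t}\binom cj(N-1)^je^{j\epsilon}F(0,t+j).$$

Finally, a pattern for $K$ that satisfies (2) contains a query with $u_q(K-1)\le1/N<X(J,0)$. Hence $F(J,0)\ge(1-\tau)+2\tau\ge1$, which proves (19). ∎

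### B. The Two Directions

For part (a), apply Proposition 4 with $a=0$, $\tau=0$ and $x_j=g(D_j)/N$. Bounding each term of (19) by (4) gives the claim.

For part (b), first decrease $D_0$ until (16) holds with equality. This keeps $D_0$ rational and only strengthens the conclusion. Choose a positive integer $B$ for which every $y_j=Bg(D_j)/N$ is an integer. Set $y_j=0$ for $j>r$, and take $p=1$. Equality in (16) shows that this $B$ agrees with (8).

The $y_j$ are nonincreasing. By (9) and (13), each answer in layers up to $j$ has length at most $B-y_j$. In those layers,
$$Z_{\rm pk}\le\frac{N(B-y_j)}{(N-1)B}=D_j.$$
The claim follows from (10) with $d=j+1$. ∎

## VII. Proof of Theorem 3

### A. Peak Download and Decoding Errors

The upper bound is (11) with $p=1$. For the lower bound, apply Theorem 2(a) to the budgets $D_0=\dots=D_{r+1}=D$. Since $g(D)V_{r+1}>1$,
$$\eta_{\rm pk}(D)\ge\frac{e^{-(r+1)\epsilon}}{NKV_{r+1}}.$$

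Now limit all answers to $DL/N$ symbols and allow errors. Truncating the overlong answers of the anchored code preserves (1) and causes an error only on overflow. This gives the upper bound on $P_e$.

For the lower bound, let $h_2$ be the binary entropy in bits. Choose $\kappa\in(0,1/2)$ so small that $\delta=h_2(\kappa)+\kappa$ satisfies $(g(D)-N\delta)V_{r+1}>1$. By Markov's inequality, the patterns with conditional error probability above $\kappa$ have $\mathbb P_k$-probability at most $\tau=P_e/\kappa$.

For every other pattern, Fano's inequality gives (6) with $L$ replaced by $(1-\delta)L$. Equivalently, the functions $u_q-\delta$ satisfy (2). Apply Proposition 4 to these functions, with $a=0$ and $x_0=\dots=x_{r+1}=g(D)/N-\delta$. The length limit makes all the sets in (19) empty, so
$$P_e\ge\frac{\kappa}{2V_{r+1}}e^{-(r+1)\epsilon}.$$

### B. Total Download

Let $t\in[0:K-2]$ and $s'_j=\binom{K-2}j(N-1)^j$, with $s'_{-1}=0$. The identities $s_j=s'_j+(N-1)s'_{j-1}$ and $s'_t=s_t(1-\frac t{K-1})$ give
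$$N\sum_{j=0}^ts'_j=T_t^-.$$
If $\Lambda<T_t^-$, then Proposition 4 applies with $a=1$, $\tau=0$ and $x_0=\dots=x_t=g(D)$. Together with (5), it gives
$$\eta_{\rm tot}(D)\ge e^{-(t+1)\epsilon}/T_t^-.$$

When $\Lambda<T_r^-$, take $t=r$. Otherwise $r\le K-3$, because $T_{K-2}^-=N^{K-1}>\Lambda$. We may then take $t=r+1$, since $\Lambda<V_{r+1}\le T_{r+1}^-$. The upper bounds follow from (11) and (12) with $p=1$, using $\eta_{\rm tot}\le\eta_{\rm pk}$.

### C. The Exact Value below $1+1/N$

Write $\eta=\eta_{\rm tot}(D)$. Call a query $q$ *$k$-heavy* if
$$H(A^{(q)}\mid W_{[1:K]\setminus\{k\}})\ge L/N.$$
By validity, every pattern for $k$ contains a $k$-heavy query. If it contains a $k'$-heavy query $q$ with $k'\ne k$, then it overflows, because
$$\sum_n\ell(q_n)\ge L+H(A^{(q)}\mid W_k)\ge L+L/N.$$

Let $S_k$ be the set of queries that are heavy for $k$ and for no other index. These sets are disjoint, and $P_k(S_k)\ge1-\eta$. A pattern for $1$ has at most $N-1$ queries in $\bigcup_{k\ne1}S_k$, and it has none unless it overflows. Therefore
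$$(N-1)\eta\ge\sum_{k\ne1}P_1(S_k)\ge(K-1)e^{-\epsilon}(1-\eta),$$
which rearranges to the stated lower bound.

To attain it, let $\eta$ be the stated value and pick a server uniformly at random. With probability $1-\eta$, ask that server for $W_k$ and ask the others for nothing. With probability $\eta$, ask that server for all messages, and ask each other server for a uniformly chosen message other than $W_k$. These are dummy requests in the spirit of [4].

This code is valid and overflows with probability $\eta$. The empty request and the request for all messages have probabilities independent of $k$. A given server is asked for $W_{k'}$ alone with probability $\frac{1-\eta}N$ if $k'=k$, and $\frac{\eta(N-1)}{N(K-1)}$ otherwise. The ratio is $e^\epsilon$, so (1) holds. ∎

## VIII. Conclusion

For fixed $N$, a fixed total budget in $[1,N/(N-1))$, many messages and $e^\epsilon\ge NK$, the overflow probability of the layered TSC code has the optimal order below $1+1/N$. From that budget onward, its order can be squared and no further. With equal per-server budgets, the optimal decay exponent is determined by Hamming-ball volumes for all $N$ and $K$, and anchored TSC codes attain it. For the total download, the exponent inside the windows $T_r^-\le\Lambda<T_r^+$ is determined here only to within one. Closing these windows remains open.

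## Appendix: Proof of Proposition 3

Write $g=g(D)\in(0,1]$, and call a pattern *good* if $Z_{\rm tot}\le D$. For either meaning of $\eta$, the good patterns have $\mathbb P_k$-probability at least $1-\eta$.

**Proof of (17).** Say that $q$ *jumps at $k$* if
$$u_q(k)\ge\max\{g,\ Nu_q(k-1)\}.$$
In a good pattern for $k$, a query minimizing $u_q(k-1)$ jumps at $k$, by (2) and (3).

After its first jump, $u_q$ is at least $g$, and each later jump multiplies it by at least $N$. Since $u_q\le1$, each query jumps at most $\mu$ times. Summing over $k$ gives
$$K(1-\eta)\le\mu M(\mathcal Q). \tag{20}$$
As $M(\mathcal Q)\le e^\epsilon P_1(\mathcal Q)=Ne^\epsilon$, this proves (17).

**Proof of (18).** For $t\in[0:d]$, put
$$c_t=K-th,\qquad \theta_t=(2/h)^t,\qquad R_t=\{q:u_q(c_t)\le\theta_t\}.$$
Thus $R_0=\mathcal Q$. With $\rho=1+4Ne^\epsilon/h$, we claim that
$$M(R_t)+\frac{h\eta}2\le\rho\Big(M(R_{t+1})+\frac{h\eta}2\Big)\qquad\text{for }t<d. \tag{21}$$

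Let $\Delta=R_t\setminus R_{t+1}$. Every $q\in\Delta$ satisfies
$$0<\theta_{t+1}<u_q(c_{t+1})\le u_q(c_t)\le\theta_t.$$
The $h$ increments $u_q(k)-u_q(k-1)$ with $c_{t+1}<k\le c_t$ are nonnegative and sum to less than $\theta_t$. Hence at least $h/2$ of them are at most $2\theta_t/h=\theta_{t+1}$. Call the corresponding indices $k$ *flat for $q$*.

Let $k$ be flat for $q\in\Delta$, and take a good pattern for $k$ containing $q$. Among its other queries, let $q'$ minimize $u_{q'}(k-1)$. By (2),
$$(N-1)u_{q'}(k-1)\le u_q(k)-u_q(k-1)\le\theta_{t+1}.$$
Hence $u_{q'}(c_{t+1})\le u_{q'}(k-1)\le\theta_{t+1}$, so $q'\in R_{t+1}$. There are two cases.

- If $u_{q'}(k-1)\ge0$, then all terms on the left of (2) are nonnegative. This gives $u_{q'}(k)\ge u_q(k-1)>\theta_{t+1}\ge u_{q'}(k-1)$.
- If $u_{q'}(k-1)<0$, then (2) and (3) give $u_{q'}(k)\ge g>0>u_{q'}(k-1)$.

So $u_{q'}$ crosses either $\theta_{t+1}$ or $0$ at $k$. By monotonicity, a given $q'$ does this for at most two values of $k$.

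Within one pattern, $q'$ can be chosen for at most $N-1$ queries $q$. For each of the $h$ values of $k$, the patterns that are not good contribute at most $N\eta$ queries in expectation. Consequently,
$$\frac h2e^{-\epsilon}M(\Delta)\le\sum_{q\in\Delta}\ \sum_{k\text{ flat for }q}P_k(q)\le2(N-1)M(R_{t+1})+hN\eta.$$
This gives $M(\Delta)\le(\rho-1)\big(M(R_{t+1})+h\eta/2\big)$, and (21) follows.

In the peak case, the hypothesis says that $\theta_d<g/N$. Every $q\in R_d$ then has $u_q(0)<g/N$, so $M(R_d)\le NK\eta$ by (4). Applying (21) $d$ times gives $M(\mathcal Q)\le(N+1)K\rho^d\eta$.

In the total case, $\theta_{d-1}<g$ and $c_{d-1}\ge1$. Every $q\in R_{d-1}$ then has $u_q(1)<g$, so (5) gives
$$M(R_{d-1})+h\eta/2\le Ne^\epsilon\eta+h\eta/2\le\rho h\eta/2.$$
Applying (21) $d-1$ times again gives $M(\mathcal Q)\le(N+1)K\rho^d\eta$.

In both cases, (20) yields $1-\eta\le(N+1)\mu\rho^d\eta$. Since $\mu\rho^d\ge1$, this implies (18). ∎
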